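\documentclass[11pt]{article}
\usepackage{a4,amsfonts,amssymb,amsmath}

\def\beginpf{\noindent{\bf Proof:\quad}}
\def\endpf{\hfill\rule{2.2mm}{2.2mm}\vspace{1ex}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\CC{\mathbb C}
\def\DD{\mathbb D}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\LL{\mathcal L}
\def\cD{\mathcal D}
\newcommand{\re}{\mathop{\rm Re}\nolimits}

\title{Weighted interpolation in Dirichlet spaces and exact controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that the weighted interpolation theorem of Shapiro--Shields and McPhail, expressed through the norms of the minimal biorthogonal functions, holds with absolute constants in the classical Dirichlet space and in every superharmonically weighted Dirichlet space. Next, this is applied to diagonal systems with scalar inputs in $L^2(0,\infty;w(t)\,dt)$, where $w$ is concave and $1/w$ is integrable near $0$. For arbitrary distinct eigenvalues in the open left half-plane, such a system is exactly controllable on $\ell^2$ if and only if the minimal energies needed to reach the individual eigenvectors define a Carleson measure for the Hardy space. Finally, for analytic semigroups these energies are computed up to constants. This gives an explicit criterion for the weights $t^\alpha$, $0<\alpha<1$, and also for all weights coming from Zen spaces.
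\end{abstract}

{\bf 2020 Subject Classification.} 30E05, 30H25, 47D06, 93B05, 93B28.

\section{Introduction}

This paper is concerned with the exact controllability of diagonal semigroup systems whose scalar input lies in a weighted space $L^2_w=L^2(0,\infty;w(t)\,dt)$, and with the interpolation problem behind it. Background on linear systems can be found in \cite{TW}, and on Dirichlet spaces in \cite{primer}.

Our starting point is the work of Jacob, Partington and Pott \cite{jpp14}. They characterise $L^2_w$-admissibility for the non-increasing weights associated with Zen spaces and, when the semigroup is analytic, for the weights $t^\alpha$ with $0<\alpha<1$ (see also \cite{kucik}). In the second case the Laplace transforms of the inputs form a space of Dirichlet type. For general eigenvalues admissibility then involves capacities \cite{steg}, and resolvent conditions do not suffice \cite{wynn}. Exact controllability is characterised in \cite{jp06,jpp09,jpp14} for unweighted $L^2$ and Sobolev inputs. Those results rest on the weighted interpolation theorem for the Hardy space \cite{ss,mcphail}, which to our knowledge has had no counterpart in Dirichlet spaces.

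We prove such a counterpart, and find that exact controllability, unlike admissibility, is still governed by the classical Carleson condition. Let $w$ be concave, with $1/w$ integrable near $0$. Let $(\lambda_k)$ be distinct eigenvalues in the open left half-plane, and let $E_k$ be the least value of $\|u\|^2_{L^2_w}$ among inputs that reach the $k$th eigenvector. Then the system is exactly controllable on $\ell^2$ if and only if
\[
\sum_k E_k\,|\re\lambda_k|\,\delta_{-\lambda_k}
\]
is a Carleson measure for $H^2(\CC_+)$. No sector condition, separation or admissibility is assumed. The numbers $E_k$ take the place of the Blaschke products in the unweighted criterion. We do not describe them geometrically in general, since their finiteness is already the zero set problem for Dirichlet spaces, but we do so when the eigenvalues lie in a sector.

The closest earlier results treat the interpolation problem for one particular choice of weights, namely the one that normalises the reproducing kernels. Interpolating sequences for the Dirichlet space were described by Bishop \cite{bishop} and by Marshall and Sundberg \cite{ms}, and for complete Pick spaces by Aleman, Hartz, McCarthy and Richter \cite{ahmr}. If one asks only that all normalised $\ell^2$ data be attained, the answer is strong separation. This is due to Bishop for the Dirichlet space (see also \cite{chal}), and to Chalmoukis, Dayan and Hartz \cite{cdh} for complete Pick spaces. In the spaces considered here, our theorem allows arbitrary weights and arbitrary points.\\

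Section \ref{sec:int} contains the interpolation theorem. In Section \ref{sec:con} it is applied to diagonal systems on $\ell^2$ and on $\ell^q$, and the hypothesis on the weight is discussed. Section \ref{sec:an} gives the explicit criterion for analytic semigroups.

\section{Weighted interpolation in Dirichlet spaces}\label{sec:int}

Let $\Omega$ be the right half-plane $\CC_+$ or the unit disc $\DD$. We write $\beta_\zeta$ for the Blaschke factor with zero $\zeta\in\Omega$, so that $\beta_\zeta(z)=(z-\zeta)/(z+\overline\zeta)$ on $\CC_+$. Further, $p(z,\zeta)=|\beta_\zeta(z)|$ is the pseudo-hyperbolic metric, $\omega_\zeta$ is harmonic measure at $\zeta$, and $|\cdot|$ is the Euclidean norm on $\CC^n$. Given distinct points $z_k\in\Omega$ and numbers $m_k\in[0,\infty]$, put
\[
\Delta_k(\zeta)=1-p(z_k,\zeta)^2,\qquad [m]=\sup_{\zeta\in\Omega}\sum_k m_k\Delta_k(\zeta).
\]
Note that $m_k\le[m]$. On $\CC_+$ we have $\Delta_k(\zeta)=4\re z_k\re\zeta/|z_k+\overline\zeta|^2$.

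We need two standard facts \cite[Thm.~II.3.9, Lemma VI.3.3]{garnett}. First, $[m]<\infty$ if and only if $\sum_k m_k\,{\rm dist}(z_k,\partial\Omega)\,\delta_{z_k}$ is a Carleson measure for $H^2(\Omega)$. Second, there is an absolute constant $C_0$ such that
\begin{equation}\label{eq:carl}
\sum_k m_k\Delta_k(\zeta)\,|h(z_k)|^2\le C_0\,[m]\int_{\partial\Omega}|h|^2\,d\omega_\zeta\qquad(\zeta\in\Omega)
\end{equation}
for every bounded analytic $h:\Omega\to\CC^n$. For $\Omega=\DD$ and $\zeta=0$ this is Carleson's embedding theorem, and the general case follows by a conformal map.

By a {\em Dirichlet space} we shall mean a Hilbert space $\cD$ of one of the following two kinds.
\begin{enumerate}
\item[(a)] Let $w:(0,\infty)\to(0,\infty)$ be concave, and hence non-decreasing, with $\int_0^1dt/w(t)<\infty$. Then $\cD_w$ consists of the Laplace transforms $\LL u(z)=\int_0^\infty e^{-zt}u(t)\,dt$ of functions $u\in L^2_w$, with $\|\LL u\|=\|u\|_{L^2_w}$. Examples are $w(t)=t^\alpha$ for $0\le\alpha<1$, and $w(t)=1+t$.
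\item[(b)] Let $\mu$ be a finite positive measure on $\overline\DD$. Then $D(\mu)$ consists of those $f\in H^2(\DD)$ for which
\[
\|f\|^2=\|f\|_{H^2}^2+\int_{\overline\DD}D_\zeta(f)\,d\mu(\zeta)<\infty,\qquad
D_\zeta(f)=\inf_{c\in\CC}\int_{|\eta|=1}\frac{|f(\eta)-c|^2}{|\eta-\zeta|^2}\,\frac{|d\eta|}{2\pi}.
\]
These are the superharmonically weighted Dirichlet spaces of Richter \cite{richter} and Aleman \cite{aleman}. Normalised arc length gives the classical Dirichlet space.
\end{enumerate}
In both cases point evaluations are bounded and linearly independent.

Let $(z_k)$ be a finite or infinite sequence of distinct points of $\Omega$, and let $(g_k)$ be nonzero complex numbers. With $\inf\emptyset=\infty$, define
\begin{eqnarray*}
e_k&=&\inf\{\|f\|^2:\ f\in\cD,\ f(z_k)=1,\ f(z_j)=0\mbox{ for }j\ne k\},\\
M&=&\sup_{\|a\|_{\ell^2}\le1}\ \inf\{\|f\|:\ f\in\cD,\ g_kf(z_k)=a_k\mbox{ for all }k\}.
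\end{eqnarray*}
For the Hardy space, that is, for $w=1$, the numbers $e_k$ are
\[
e_k^0=\frac{2\re z_k}{b_{\infty,k}^2},\qquad\mbox{where }\ b_{\infty,k}=\prod_{j\ne k}p(z_j,z_k).
\]
In that case the equivalence of 1 and 3 below is the theorem of Shapiro--Shields \cite{ss} and McPhail \cite{mcphail}.

\begin{theorem}\label{thm:main}
Let $\cD$ be a Dirichlet space as in (a) or (b), and put $m_k=e_k/|g_k|^2$. Then
\begin{equation}\label{eq:main}
[m]\le M^2\le C\,[m],
\end{equation}
where $C$ is an absolute constant. In particular, the following are equivalent:
\begin{enumerate}
\item For each $(a_k)\in\ell^2$ there is an $f\in\cD$ with $g_kf(z_k)=a_k$ for all $k$.
\item $\displaystyle\sup_{\zeta\in\Omega}\sum_k\frac{e_k}{|g_k|^2}\bigl(1-p(z_k,\zeta)^2\bigr)<\infty$.
\item $\displaystyle\sum_k\frac{e_k}{|g_k|^2}\,{\rm dist}(z_k,\partial\Omega)\,\delta_{z_k}$ is a Carleson measure for $H^2(\Omega)$.
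\end{enumerate}
\end{theorem}

The upper bound comes from a construction that does not depend on the choice of $\cD$. If $f:\Omega\to\CC^n$ is analytic and $|f|^2$ has a harmonic majorant, let
\[
V_\zeta(f)=\int_{\partial\Omega}|f-f(\zeta)|^2\,d\omega_\zeta=\int_{\partial\Omega}|f|^2\,d\omega_\zeta-|f(\zeta)|^2 .
\]
This is the quantity appearing in Garsia's norm on BMOA. A bounded analytic $\Theta:\Omega\to\CC^n$ is called {\em inner} if $|\Theta|=1$ a.e.\ on $\partial\Omega$. For inner $\Theta$ and scalar $h$ the definition gives
\begin{equation}\label{eq:prod}
V_\zeta(\Theta)=1-|\Theta(\zeta)|^2,\qquad V_\zeta(h\Theta)=V_\zeta(h)+|h(\zeta)|^2\,V_\zeta(\Theta).
\end{equation}
This is a local form of Carleson's formula for the Dirichlet integral; compare \cite{rs,aleman}.

The first lemma is a rational variant of Jones's interpolation formula \cite{jones}, arranged so that $V_\zeta$ can be read off.

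\begin{lemma}\label{lem:jones}
Let $z_1,\dots,z_n\in\CC_+$ be distinct, and let $m_k>0$ with $[m]\le1$. Then there is a rational function $G=(G_1,\dots,G_n)$, vanishing at infinity, such that for all $k$ and all $\zeta\in\CC_+$
\[
G_k(z_k)=\sqrt{m_k},\qquad |G(\zeta)|\le4,\qquad V_\zeta(G)\le8\sum_jm_j\Delta_j(\zeta).
\]
\end{lemma}

\beginpf
Number the points so that $\re z_1\le\dots\le\re z_n$. Let $t_k=m_k/2\le1/2$, and put
\[
\chi_k(z)=1-\beta_{z_k}(z)=\frac{2\re z_k}{z+\overline{z_k}},\qquad
\Pi_k=\prod_{j<k}(1-t_j\chi_j),\qquad H_k=\sqrt{t_k(1-t_k)}\,\chi_k\Pi_k .
\]
Let $H=(H_1,\dots,H_n,\Pi_{n+1})$. The identity
$|1-t\chi|^2+t(1-t)|\chi|^2=1-t(1-|1-\chi|^2)$ shows that
\[
|\Pi_{k+1}|^2+|H_k|^2=(1-t_k\Delta_k)\,|\Pi_k|^2 .
\]
Hence $|\Pi_k|\le1$, and summation over $k$ gives $1-|H|^2=\sum_kt_k\Delta_k|\Pi_k|^2$. Thus $H$ is inner, and $V_\zeta(H)\le\frac12\sum_km_k\Delta_k(\zeta)$ by (\ref{eq:prod}).

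For $j<k$ we have
\[
\re\chi_j(z_k)=\frac{2\re z_j\,(\re z_j+\re z_k)}{|z_k+\overline{z_j}|^2}\le\Delta_j(z_k).
\]
Therefore $|\Pi_k(z_k)|\ge1-\sum_{j<k}t_j\Delta_j(z_k)\ge1/2$. Since $\chi_k(z_k)=1$, it follows that $|H_k(z_k)|\ge\sqrt{m_k}/4$. The functions $G_k=\sqrt{m_k}\,H_k/H_k(z_k)$ have the required properties.
\endpf

The main step merges $n$ functions, each of which vanishes at all the points but one, into a single function.

\begin{proposition}\label{prop:merge}
Let $z_1,\dots,z_n\in\Omega$ be distinct, and let $m_k>0$ with $[m]\le1$. Let $f=(f_1,\dots,f_n)$ be analytic on $\Omega$, such that $|f|^2$ has a harmonic majorant and $f_k(z_j)=0$ for $j\ne k$. Then there is an analytic $F:\Omega\to\CC$ with $F(z_k)=\sqrt{m_k}\,f_k(z_k)$ for all $k$, and
\begin{equation}\label{eq:merge}
|F(\zeta)|\le6|f(\zeta)|,\qquad V_\zeta(F)\le C_1V_\zeta(f)\qquad(\zeta\in\Omega),
\end{equation}
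where $C_1$ is an absolute constant.
\end{proposition}

\beginpf
The statement is conformally invariant, so let $\Omega=\CC_+$. We may suppose that $f\not\equiv0$. Let $O$ be a scalar outer function with $|O|=|f|$ a.e.\ on the boundary. Then $\Theta=f/O$ is inner. Put $\gamma_k=\Theta_k(z_k)$. The other components of $\Theta$ vanish at $z_k$, so $|\Theta(z_k)|=|\gamma_k|$. We split the indices into
\[
I=\{k:|\gamma_k|\ge1/2\},\qquad J=\{k:|\gamma_k|<1/2\}.
\]
Let $G=(G_k)_{k\in J}$ be given by Lemma \ref{lem:jones}, applied only to the points indexed by $J$. Define
\[
\Phi_1=\sum_{k\in I}\frac{\sqrt{m_k}}{\gamma_k}\,\Theta_k^2,\qquad
\Phi_2=\sum_{k\in J}G_k\Theta_k,\qquad\Phi=\Phi_1+\Phi_2,\qquad F=O\,\Phi .
\]
(The use of squares is borrowed from Varopoulos's theorem on interpolation in uniform algebras; see \cite[Section VII.2]{garnett}.) Then $\Phi(z_k)=\sqrt{m_k}\,\gamma_k$ for every $k$, so $F$ takes the prescribed values. Moreover, $|\Phi_1|\le2|\Theta|^2$ and $|\Phi_2|\le4|\Theta|$. Hence $|\Phi|\le6|\Theta|\le6$ and $|F|\le6|f|$.

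Fix $\zeta\in\CC_+$. By the Cauchy--Schwarz inequality,
\begin{eqnarray*}
|\Phi_1-\Phi_1(\zeta)|&\le&2\,|\Theta+\Theta(\zeta)|\,|\Theta-\Theta(\zeta)|\ \le\ 4\,|\Theta-\Theta(\zeta)|,\\
|\Phi_2-\Phi_2(\zeta)|&\le&4\,|\Theta-\Theta(\zeta)|+|G-G(\zeta)|.
\end{eqnarray*}
Writing $\Sigma=\sum_{k\in J}m_k\Delta_k(\zeta)$, we obtain
\[
V_\zeta(\Phi)\le128\,V_\zeta(\Theta)+2\,V_\zeta(G)\le128\,V_\zeta(\Theta)+16\,\Sigma .
\]
If $|\Theta(\zeta)|\le3/4$, then $\Sigma\le1\le3V_\zeta(\Theta)$ by (\ref{eq:prod}). If $|\Theta(\zeta)|>3/4$, then $|\Theta(z_k)-\Theta(\zeta)|\ge1/4$ for every $k\in J$, and (\ref{eq:carl}) with $h=\Theta-\Theta(\zeta)$ gives $\Sigma\le16C_0V_\zeta(\Theta)$. In both cases $V_\zeta(\Phi)\le C_2V_\zeta(\Theta)$ with an absolute constant $C_2$.

Finally, $F-F(\zeta)=\Phi\,(O-O(\zeta))+O(\zeta)(\Phi-\Phi(\zeta))$. Using (\ref{eq:prod}) once more,
\[
V_\zeta(F)\le72\,V_\zeta(O)+2C_2|O(\zeta)|^2V_\zeta(\Theta)\le\max(72,2C_2)\,V_\zeta(f).
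\]
\endpf

We use only the following two properties of the norm of $\cD$. In case (a) the first is a form of Robinson's energy delay theorem \cite{robinson}.

\begin{lemma}\label{lem:norm}
Let $\cD$ be a Dirichlet space.
\begin{enumerate}
\item If $f\in\cD$ and $f(\zeta)=0$, then $f/\beta_\zeta\in\cD$ and $\|f/\beta_\zeta\|\le\|f\|$.
\item If $f_1,\dots,f_n\in\cD\cap H^2(\Omega)$ and the analytic function $F$ satisfies (\ref{eq:merge}), then $F\in\cD$ and $\|F\|^2\le C_3\sum_k\|f_k\|^2$, where $C_3$ is an absolute constant.
\end{enumerate}
\end{lemma}

\beginpf
Consider first $D(\mu)$. For $|\xi|<1$ we have $D_\xi(f)=V_\xi(f)/(1-|\xi|^2)$. For $|\xi|=|\eta|=1$ we have $|\eta-r\xi|^2=(1-r)^2+r|\eta-\xi|^2$, so $rD_{r\xi}(f)$ increases with $r$ and is at most $D_\xi(f)$. By Fatou's lemma its limit as $r\uparrow1$ is $D_\xi(f)$. Thus inequalities valid for all $V_\xi$ pass to all $D_\xi$. Now 1 follows from (\ref{eq:prod}), and 2 follows from (\ref{eq:merge}).

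Next consider $\cD_w$, and let $f=\LL u$ vanish at $\zeta$. The function
\[
v(t)=\int_0^te^{\zeta(t-s)}u(s)\,ds=-\int_t^\infty e^{\zeta(t-s)}u(s)\,ds
\]
satisfies $v'=\zeta v+u$, and it tends to $0$ at infinity because $u\in L^2(1,\infty)$. We have $f/\beta_\zeta=\LL\tilde u$ with $\tilde u=u+2(\re\zeta)v$, and
$|\tilde u|^2-|u|^2=2(\re\zeta)(|v|^2)'$.
Hence $\int_T^\infty|\tilde u|^2\le\int_T^\infty|u|^2$ for every $T>0$. Since $w$ is non-decreasing, this proves 1.

For 2, the first inequality in (\ref{eq:merge}) shows that $F\in H^2(\CC_+)$. Write $F=\LL U$ and $f_k=\LL u_k$. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
\frac1{2\pi}\int_\RR V_{x+iy}(\LL u)\,dy=\int_0^\infty(1-e^{-2xt})\,|u(t)|^2\,dt\qquad(u\in L^2,\ x>0).
\end{equation}
As $\frac12\min(1,xt)\le1-e^{-2xt}\le2\min(1,xt)$, the inequality
\[
\int_0^\infty|U|^2\,W\,dt\le4C_1\sum_k\int_0^\infty|u_k|^2\,W\,dt
\]
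holds for $W(t)=\min(t,s)$, $s>0$. By monotone convergence it also holds for $W(t)=1$ and $W(t)=t$. Every positive concave $w$ can be written as $w(t)=a+bt+\int\min(t,s)\,d\rho(s)$ with $a,b\ge0$ and $\rho=-w''\ge0$. So the inequality holds for $W=w$.
\endpf

\noindent{\bf Proof of Theorem \ref{thm:main}:\quad}
Let $e_k^{(n)}$ and $M_n$ be the quantities $e_k$ and $M$ for the points $z_1,\dots,z_n$. Closed balls of $\cD$ are weakly compact, so $e_k^{(n)}\uparrow e_k$ and $M_n\uparrow M$. It is therefore enough to prove (\ref{eq:main}) for $n$ points.

For the upper bound, choose $\psi_k\in\cD\cap H^2(\Omega)$ with $\psi_k(z_k)=1$, $\psi_k(z_j)=0$ for $j\ne k$, and $\|\psi_k\|^2\le2e_k$. This is possible because $\cD\cap H^2(\Omega)$ is dense in $\cD$ and there are only finitely many constraints. Given $a\in\CC^n$, apply Proposition \ref{prop:merge} to the numbers $m_k/[m]$ and the functions
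\[
f_k=\Bigl(\frac{[m]}{m_k}\Bigr)^{1/2}\frac{a_k}{g_k}\,\psi_k .
\]
The resulting $F$ satisfies $g_kF(z_k)=a_k$, and $\|F\|^2\le2C_3[m]\sum_k|a_k|^2$ by Lemma \ref{lem:norm}.

For the lower bound, let $Y$ be $\CC^n$ with the Hilbert space norm
\[
\|c\|_Y=\min\{\|f\|:\ f\in\cD,\ f(z_k)=c_k\mbox{ for all }k\},
\]
and let $y_1,\dots,y_n$ be its standard basis. Then $\|y_k\|_Y^2=e_k$, and $M$ is the norm of the operator $S:a\mapsto\sum_ka_ky_k/g_k$ from $\ell^2_n$ to $Y$.

Fix $\zeta\in\Omega\setminus\{z_1,\dots,z_n\}$, and define an invertible operator $R$ on $Y$ by $Ry_k=\beta_\zeta(z_k)y_k$. The minimal interpolant depends linearly on $c$, so it vanishes at $\zeta$ for all $c$ in a subspace of dimension at least $n-1$. For these $c$, Lemma \ref{lem:norm} gives $\|R^{-1}c\|_Y\le\|c\|_Y$. Thus the quadratic form of ${\rm Id}-R^*R$ is non-positive on a subspace of dimension at least $n-1$. Consequently this operator has at most one positive eigenvalue, counted with multiplicity, and that eigenvalue is at most $1$. Hence there is a unit vector $v\in Y$ with
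\[
\|c\|_Y^2-\|Rc\|_Y^2\le|\langle c,v\rangle_Y|^2\qquad(c\in Y).
\]
Taking $c=y_k$ we find that $e_k\Delta_k(\zeta)\le|\langle y_k,v\rangle_Y|^2$, and so
\[
\sum_km_k\Delta_k(\zeta)\le\sum_k\frac{|\langle y_k,v\rangle_Y|^2}{|g_k|^2}=\|S^*v\|^2\le M^2 .
\]
By continuity this holds for all $\zeta\in\Omega$, and (\ref{eq:main}) is proved.

By the closed graph theorem, condition 1 is equivalent to $M<\infty$. Conditions 2 and 3 both say that $[m]<\infty$.
\endpf

\begin{remark}
{\rm If $(z_k)$ is a finite union of uniformly separated sequences, then the criterion reduces to $\sup_ke_k/|g_k|^2<\infty$. Suppose now that $1/g_k$ is the norm of evaluation at $z_k$ on $D(\mu)$. This space has the complete Pick property \cite{shimorin}, so the last condition is strong separation, which itself implies uniform separation. We thus recover, for $D(\mu)$, the results of \cite{bishop,cdh} mentioned in the introduction.}
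\end{remark}

The theorem also determines which data can be interpolated regardless of their phases. Call a sequence $(c_k)$ {\em free} for $\cD$ if for every $(\varepsilon_k)\in\ell^\infty$ there is an $f\in\cD$ with $f(z_k)=\varepsilon_kc_k$ for all $k$. Since $\cD_w\subset H^\infty+H^2$, finiteness of the $e_k$ implies the Blaschke condition, and hence finiteness of the $e_k^0$.

\begin{corollary}\label{cor:free}
Let $\cD=\cD_w$ be as in (a), and suppose that all $e_k$ are finite. Then $(c_k)$ is free for $\cD_w$ if and only if $\bigl(c_k\sqrt{e_k/e_k^0}\,\bigr)$ is free for $H^2(\CC_+)$.
\end{corollary}

\beginpf
Replacing each zero entry $c_k$ by $2^{-k}e_k^{-1/2}$ affects neither property, so suppose that no $c_k$ vanishes. We claim that $(c_k)$ is free if and only if there is a summable sequence $s_k>0$ such that the numbers $m_k=e_k|c_k|^2/s_k$ satisfy $[m]<\infty$.

Given such a sequence, apply Theorem \ref{thm:main} with $g_k=\sqrt{s_k}/c_k$ and $a_k=\varepsilon_k\sqrt{s_k}$. Conversely, suppose that $(c_k)$ is free. The linear map $T:c_0\to\cD_w$ taking $\varepsilon$ to the minimal interpolant of $(\varepsilon_kc_k)$ has closed graph, so it is bounded. By the little Grothendieck theorem \cite[Section 5]{pisier}, every bounded operator $T$ from $c_0$ to a Hilbert space satisfies $\|T\varepsilon\|^2\le\sum_ks_k|\varepsilon_k|^2$ for some summable $s_k>0$. With $g_k$ as before, this gives $M_n\le1$ for all $n$, and hence $[m]\le1$.

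The condition in the claim involves only the points and the numbers $e_k|c_k|^2$. It remains to compare it with the same condition for $w=1$.
\endpf

\section{Exact controllability for diagonal semigroups}\label{sec:con}

Let $1<q<\infty$. Let $A$ be a diagonal operator on $\ell^q$, whose eigenvectors $\phi_k$ are the standard basis and whose eigenvalues $\lambda_k$ are distinct with $\re\lambda_k<0$. Up to isomorphism, this covers state spaces with a $q$-Riesz basis of eigenvectors. Let $(T(t))_{t\ge0}$ be the semigroup generated by $A$, and consider
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),
\end{equation}
where $u$ is scalar and $B$ is given by a sequence $(b_k)$ of nonzero numbers. Admissibility is not assumed, and the map
\[
{\cal B}_\infty u=\int_0^\infty T(t)Bu(t)\,dt=\bigl(b_k\,\LL u(-\lambda_k)\bigr)_k
\]
is understood coordinatewise. As in \cite{jp06,jpp14}, the system is {\em exactly controllable with respect to $L^2_w$} if $\ell^q\subset{\cal B}_\infty(L^2_w)$.

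Put $z_k=-\lambda_k$, and define $e_k$ as in Section \ref{sec:int} for the space $\LL(L^2_w)$. The minimal energy needed to reach $\phi_k$ is
\[
E_k=\inf\{\|u\|_{L^2_w}^2:\ {\cal B}_\infty u=\phi_k\}=e_k/|b_k|^2 .
\]
By duality, $e_k^{-1/2}$ is the distance in $L^2_{1/w}$ from $e^{\lambda_kt}$ to the span of the other exponentials. It can therefore be computed as a limit of ratios of Gram determinants.

\begin{theorem}\label{thm:con}
Let $w$ be positive and concave with $\int_0^1dt/w(t)<\infty$, and let $A$ and $B$ be as above, with $q=2$. Then the following are equivalent:
\begin{enumerate}
\item The system (\ref{eq:sys}) is exactly controllable with respect to $L^2_w$.
\item There is a $\kappa>0$ such that
\[
\sum_k\frac{E_k\,|\re\lambda_k|}{|\lambda-\lambda_k|^2}\le\frac\kappa{\re\lambda}\qquad(\lambda\in\CC_+).
\]
\item There is a $\kappa>0$ such that
\[
\sum_{-\lambda_k\in Q_I}E_k\,|\re\lambda_k|\le\kappa|I|
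\]
for every interval $I\subset i\RR$, where $Q_I=\{x+iy:\ iy\in I,\ 0<x<|I|\}$.
\end{enumerate}
\end{theorem}

\beginpf
Apply Theorem \ref{thm:main} to $\cD_w$ with $g_k=b_k$, so that $m_k=E_k$.
\endpf

For general $q$, weighted controllability is equivalent to an {\em unweighted} Laplace--Carleson embedding. Write $q'=q/(q-1)$.

\begin{theorem}\label{thm:conq}
Let $w$ be as in Theorem \ref{thm:con}, and let $1<q<\infty$. Then the following are equivalent:
\begin{enumerate}
\item The system (\ref{eq:sys}) on $\ell^q$ is exactly controllable with respect to $L^2_w$.
\item All $E_k$ are finite, and $\LL:L^2(0,\infty)\to L^{q'}(\CC_+,\mu_q)$ is bounded, where
\[
\mu_q=\sum_k\bigl(E_k\,|\re\lambda_k|\bigr)^{q'/2}\,\delta_{-\lambda_k}.
\]
\end{enumerate}
\end{theorem}

\beginpf
Under either condition all $E_k$ are finite. Condition 1 says that $(a_k/b_k)$ is free for $\cD_w$ whenever $a\in\ell^q$. By Corollary \ref{cor:free}, this holds if and only if the problem $g_kf(z_k)=a_k$, with $g_k=(e_k^0/E_k)^{1/2}$, is solvable in $H^2(\CC_+)$ for all $a\in\ell^q$. By \cite[Thm.~2.9]{jpp09}, the latter is equivalent to the boundedness of the embedding of $H^2(\CC_+)$ into $L^{q'}$ of the measure
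\[
\sum_k\Bigl(\frac{2\re z_k}{b_{\infty,k}|g_k|}\Bigr)^{q'}\delta_{z_k}.
\]
This measure is $2^{q'/2}\mu_q$.
\endpf

\begin{remark}
{\rm For $w=1$, Theorem \ref{thm:con} is due to Jacob and Partington \cite{jp06}. Null controllability, in the sense that $T(t_0)\ell^q\subset{\cal B}_\infty(L^2_w)$, is exact controllability for the coefficients $b_ke^{-\lambda_kt_0}$. It is therefore characterised by the same conditions with $E_ke^{2t_0\re\lambda_k}$ in place of $E_k$. Similarly, for the smoother inputs defined by $(1+z)^s\LL u\in\cD_w$, $s>0$, one replaces $E_k$ by $E_k|1-\lambda_k|^{2s}$; compare \cite[Section 4]{jpp14}.}
\end{remark}

We now turn to non-increasing weights. Let $\tilde\nu$ be a nonzero, locally finite positive measure on $[0,\infty)$ such that $\tilde\nu[0,2x)\le R_0\,\tilde\nu[0,x)$ for all $x>0$. We call
\[
w(t)=2\pi\int_0^\infty e^{-2xt}\,d\tilde\nu(x)
\]
a {\em Zen weight}. Examples are $t^\alpha$ with $\alpha\le0$. By \cite[Prop.~2.3]{jpp13},
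\begin{equation}\label{eq:zen}
\|u\|_{L^2_w}^2=\int_{[0,\infty)}\int_\RR|\LL u(x+iy)|^2\,dy\,d\tilde\nu(x)\qquad(u\in L^2_w).
\end{equation}

\begin{proposition}\label{prop:zen}
If $q=2$ and $w$ is a Zen weight, then condition 3 of Theorem \ref{thm:con} implies condition 1.
\end{proposition}

\beginpf
Let $g_k=b_k$. As in the proof of Theorem \ref{thm:main}, it suffices to show that $M^2\le16[m]$ for finitely many points. Define $f_k$ as in that proof, now with $\psi_k$ the minimal interpolants. Let $G$ be given by Lemma \ref{lem:jones} for the numbers $m_k/[m]$, and put $F=\sum_kG_kf_k$. Then $b_kF(z_k)=a_k$.

Each $G_k$ is the Laplace transform of an integrable function, and convolution with such a function preserves $L^2_w$ because $w$ is non-increasing. So $F\in\LL(L^2_w)$. Since $|F|\le4|f|$, formula (\ref{eq:zen}) gives $\|F\|^2\le16[m]\sum_k|a_k|^2$.
\endpf

\begin{remark}
{\rm The hypothesis on $w$ in Theorem \ref{thm:con} cannot simply be dropped. If $w(t)=t^\alpha$ with $\alpha<0$, then $\LL(L^2_w)$ is a Bergman space, and it has interpolating sequences that violate the Blaschke condition \cite{seip}. These give exactly controllable systems in which the $E_k$ are bounded below, so that condition 3 fails.

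Monotonicity alone does not give the upper bound in (\ref{eq:main}) either. For $w(t)=e^{2t}$ we obtain the Hardy space of the half-plane $\re z>-1$. Take $z_k=2^{-k}$ for $1\le k\le n$, and choose $g_k$ so that $m_k=1$. Then $[m]$ is bounded independently of $n$, whereas Theorem \ref{thm:main} for $w=1$ and the points $1+z_k$ gives $M^2\ge n/2$.}
\end{remark}

\section{Exact controllability for analytic semigroups}\label{sec:an}

Suppose now that the points $z_k=-\lambda_k$ form a Blaschke sequence in a sector $S(\theta)=\{z\in\CC_+:|\arg z|<\theta\}$, where $0<\theta<\pi/2$. Put
\[
\tau(s)=\sum_j\frac{|\lambda_j|}{s^2+|\lambda_j|^2},\qquad\tau_k=\tau(|\lambda_k|).
\]
Up to constants, $\tau(s)$ is the group delay at frequency $s$ of the Blaschke product with zeros $z_j$. It turns out that the cost of reaching $\phi_k$ is determined by the value of the weight at time $\tau_k$, which may be much larger than $1/|\lambda_k|$.

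The next theorem covers all the weights $w$ for which $L^2_w$-admissibility is characterised in \cite{jpp14}. In this section the constants in $\lesssim$ and $\asymp$ depend only on $\theta$ and $w$.

\begin{theorem}\label{thm:sector}
Let $w$ be a Zen weight, or let $w(t)=t^\alpha$ with $0<\alpha<1$. Let $A$ and $B$ be as in Section \ref{sec:con}, with $q=2$, and let $(-\lambda_k)$ be a Blaschke sequence in $S(\theta)$. Then
\begin{equation}\label{eq:Ek}
E_k\asymp\frac{|\lambda_k|\,w(\tau_k)}{|b_k|^2\,b_{\infty,k}^2},
\end{equation}
and the following are equivalent:
\begin{enumerate}
\item The system (\ref{eq:sys}) is exactly controllable with respect to $L^2_w$.
\item $\sum_kE_k|\re\lambda_k|\,\delta_{-\lambda_k}$ is a Carleson measure.
\item $\displaystyle\sup_{n\in\ZZ}\ \sum_{2^{n-1}<|\lambda_k|\le2^n}\frac{|\lambda_k|\,w(\tau_k)}{|b_k|^2\,b_{\infty,k}^2}<\infty$.
\end{enumerate}
\end{theorem}

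\beginpf
For $\zeta=x+iy\in\CC_+$, the sector condition gives
\begin{equation}\label{eq:Delta}
\Delta_j(\zeta)\asymp\frac{x\,|z_j|}{|\zeta|^2+|z_j|^2}.
\end{equation}
Hence $[m]\asymp\sup_n\sum_{2^{n-1}<|z_k|\le2^n}m_k$ for every non-negative sequence $m$. So 2 and 3 are equivalent once (\ref{eq:Ek}) is known. By Theorem \ref{thm:con} and Proposition \ref{prop:zen}, it remains to prove (\ref{eq:Ek}) and, for Zen weights, that the supremum in 3 is $\lesssim M^2$, where $g_k=b_k$. We prove these estimates for finitely many points. The general case follows on letting the number of points increase.

Fix $k$, and write
\[
r=|z_k|,\qquad\varrho=|\zeta|/r,\qquad\sigma=\tau_k-\frac1{2r},\qquad\tilde\beta=\prod_{j\ne k}\beta_{z_j}.
\]
Thus $\sigma$ is the sum defining $\tau_k$ with its $k$th term omitted. By (\ref{eq:Delta}),
\begin{equation}\label{eq:sum}
\frac{x\sigma}{1+\varrho^2}\lesssim\sum_{j\ne k}\Delta_j(\zeta)\lesssim(1+\varrho^{-2})\,x\sigma .
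\end{equation}

\medskip\noindent{\em The weights $t^\alpha$, $0<\alpha<1$.}
In the definition of $e_k$ it suffices to consider functions in $H^2(\CC_+)$. These have the form $\tilde\beta h/\tilde\beta(z_k)$ with $h\in H^2(\CC_+)$ and $h(z_k)=1$. Integrating (\ref{eq:planch}) against $x^{-1-\alpha}dx$ and using (\ref{eq:prod}), we obtain
\begin{equation}\label{eq:var}
b_{\infty,k}^2\,e_k=\inf_h\Bigl(\|h\|^2+c_\alpha\iint_{\CC_+}|h|^2\,(1-|\tilde\beta|^2)\,x^{-1-\alpha}\,dx\,dy\Bigr)
\end{equation}
with $c_\alpha>0$. Here $1-|\tilde\beta|^2\asymp\min(1,\sum_{j\ne k}\Delta_j)$. We must show that the infimum is comparable to $r^{1-\alpha}+r\sigma^\alpha\asymp r\tau_k^\alpha$.

For the upper bound take $h(z)=c\,rz/(z+r)^2$, where $c$ is chosen so that $h(z_k)=1$; then $|c|\asymp1$. This is the Laplace transform of $cr(1-rt)e^{-rt}$, so $\|h\|^2\asymp r^{1-\alpha}$. Also $(1+\varrho^{-2})|h(\zeta)|^2\lesssim(1+\varrho^2)^{-1}$. By (\ref{eq:sum}), the integral in (\ref{eq:var}) is at most a constant times
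\[
\int_\RR\frac{r^2\,dy}{r^2+y^2}\int_0^\infty\min(1,x\sigma)\,x^{-1-\alpha}\,dx\asymp r\sigma^\alpha .
\]

For the lower bound, let $h$ be any competitor. The Cauchy--Schwarz inequality gives $1=|h(z_k)|^2\lesssim r^{\alpha-1}\|h\|^2$, and this suffices if $\sigma\le2/\re z_k$. Otherwise let $0<x<1/\sigma$, so that $\re z_k-x\asymp r$. Apply the point evaluation estimate in the Hardy space of $\{\re z>x\}$ to $rh(z)/(z+r)$ at $z_k$. It yields
\[
\int_\RR\frac{|h(x+iy)|^2}{1+\varrho^2}\,dy\gtrsim r .
\]
By (\ref{eq:sum}), the integral in (\ref{eq:var}) is therefore at least a constant times $r\sigma\int_0^{1/\sigma}x^{-\alpha}\,dx\asymp r\sigma^\alpha$.

\medskip\noindent{\em Zen weights, upper bound.}
Fix an integer $N\ge1$ with $2^N>R_0$. A dyadic decomposition shows that
\begin{equation}\label{eq:w}
w(t)\asymp\tilde\nu[0,1/t)\asymp\int\frac{d\tilde\nu(x)}{(1+xt)^N},\qquad\mbox{and hence}\qquad w(s)\lesssim(1+t/s)^N\,w(t)
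\end{equation}
for all $s,t>0$. By (\ref{eq:sum}),
\[
|\tilde\beta(\zeta)|^2\le\exp\Bigl(-\sum_{j\ne k}\Delta_j(\zeta)\Bigr)\lesssim\frac{(1+\varrho^2)^N}{(1+x\sigma)^N}\lesssim\frac{(1+\varrho^2)^{2N}}{(1+x\tau_k)^N},
\]
where the last step uses $1+x\tau_k\le(1+x\sigma)(1+\varrho)$.

Let $h(z)=((z_k+r)/(z+r))^{2N+1}$. Then $\tilde\beta h=\LL u$, where $u$ decays exponentially and $u(t)=O(t^{2N})$ as $t\to0$. In particular $u\in L^2_w$. Since $|\tilde\beta h|^2\lesssim(1+\varrho^2)^{-1}(1+x\tau_k)^{-N}$, it follows from (\ref{eq:zen}) and (\ref{eq:w}) that
\[
b_{\infty,k}^2\,e_k\le\|u\|_{L^2_w}^2\lesssim r\,w(\tau_k).
\]

\medskip\noindent{\em Zen weights, lower bounds.}
Let $\beta=\prod_j\beta_{z_j}$, and now take $h(z)=(rz/(z+r)^2)^{2N}$. For $t>0$ the residue theorem gives
\[
\varphi(t):=\frac1{2\pi}\int_\RR e^{-ity}\,\frac{h(iy)}{\beta(iy)}\,dy=-\sum_j\frac{h(z_j)}{\beta'(z_j)}\,e^{-z_jt}.
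\]
Put $L(y)=\tau_k(1+r/|y|)^2$. Then $\tau(|y|)\le L(y)$, and also $1/|y|\le L(y)$ because $\tau_k\ge1/(2r)$. At the point $iy$, the $l$th derivative of
\[
\frac{\beta'(z)}{\beta(z)}=\sum_j\frac{2\re z_j}{(z-z_j)(z+\overline{z_j})}
\]
has modulus $\lesssim|y|^{-l}\tau(|y|)\le L(y)^{l+1}$, for $0\le l<N$. Likewise $|h^{(l)}(iy)|\lesssim|y|^{-l}|h(iy)|$. Since $|\beta(iy)|=1$, we conclude that
\[
\Bigl|\frac{d^l}{dy^l}\,\frac{h(iy)}{\beta(iy)}\Bigr|\lesssim L(y)^l\,|h(iy)|\lesssim\tau_k^l\,(1+|y|/r)^{-2N}\qquad(0\le l\le N).
\]
By Plancherel's theorem, $\int_0^\infty(1+t/\tau_k)^{2N}|\varphi(t)|^2\,dt\lesssim r$. So $\int_0^\infty|\varphi|^2\,dt/w\lesssim r/w(\tau_k)$ by (\ref{eq:w}). Pairing $\varphi$ with $u\in L^2_w$, we get
\begin{equation}\label{eq:dual}
\Bigl|\sum_j\frac{h(z_j)}{\beta'(z_j)}\,\LL u(z_j)\Bigr|^2\lesssim\frac r{w(\tau_k)}\,\|u\|_{L^2_w}^2 .
\end{equation}

If $r/2\le|z_j|\le2r$, then $|h(z_j)|\asymp1$, $|\beta'(z_j)|\asymp b_{\infty,j}/r$ and $w(\tau_j)\asymp w(\tau_k)$. Applying (\ref{eq:dual}) to the extremal function for $e_k$ gives $b_{\infty,k}^2e_k\gtrsim r\,w(\tau_k)$, which completes the proof of (\ref{eq:Ek}). Finally, apply (\ref{eq:dual}) to the minimal solution of $b_j\LL u(z_j)=a_j$, and take the supremum over unit vectors $a\in\ell^2$. This gives
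\[
\sum_{r/2\le|z_j|\le2r}\frac{|z_j|\,w(\tau_j)}{|b_j|^2\,b_{\infty,j}^2}\lesssim M^2 .
\]
As $k$ was arbitrary, this bounds every sum in condition 3.
\endpf

\begin{example}
{\rm In \cite{jpp14} the heat equation on $[0,1]$ with Neumann control at one end is modelled by $\lambda_k=-\pi^2k^2$ and $b_k=1$, $k\ge1$. The product formulae for $\sin$ and $\sinh$ give $b_{\infty,k}=\pi k/\sinh\pi k$, and $\tau_k\asymp\sum_jj^2/(j^4+k^4)\asymp1/k$. Thus, for $w(t)=t^\alpha$ with any $\alpha<1$,
\[
E_k\asymp k^{-\alpha}e^{2\pi k}.
\]
Now apply Theorem \ref{thm:sector} with $k^{\gamma/2}e^{\pi k}$ in place of $b_k$. It shows that ${\cal B}_\infty(L^2_w)$ contains every state $(x_k)$ satisfying
\[
\sum_kk^\gamma e^{2\pi k}|x_k|^2<\infty
\]
if and only if $\gamma\ge1-\alpha$.}
\end{example}

\begin{thebibliography}{99}

\bibitem{aleman}
A. Aleman, {\em The multiplication operator on Hilbert spaces of analytic functions}. Habilitationsschrift, Fernuniversit\"at Hagen, 1993.

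\bibitem{ahmr}
A. Aleman, M. Hartz, J.E. McCarthy and S. Richter, Interpolating sequences in spaces with the complete Pick property. {\em Int. Math. Res. Not.} 2019, no. 12, 3832--3854.

\bibitem{bishop}
C.J. Bishop, Interpolating sequences for the Dirichlet space and its multipliers. Preprint, 1994.

\bibitem{chal}
N. Chalmoukis, Onto interpolation for the Dirichlet space and for $H_1(\mathbb D)$. {\em Adv. Math.} 381 (2021), 107634.

\bibitem{cdh}
N. Chalmoukis, A. Dayan and M. Hartz, Simply interpolating sequences in complete Pick spaces. {\em Trans. Amer. Math. Soc.} 377 (2024). {\tt arXiv:2306.13602}

\bibitem{primer}
O. El-Fallah, K. Kellay, J. Mashreghi and T. Ransford, {\em A primer on the Dirichlet space}. Cambridge University Press, Cambridge, 2014.

\bibitem{garnett}
J.B. Garnett, {\em Bounded analytic functions}. Revised first edition, Springer, New York, 2007.

\bibitem{jp06}
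B. Jacob and J.R. Partington, On controllability of diagonal systems with one-dimensional input space. {\em Systems Control Lett.} 55 (2006), no. 4, 321--328.

\bibitem{jpp09}
B. Jacob, J.R. Partington and S. Pott, Tangential interpolation in weighted vector-valued $H^p$ spaces, with applications. {\em Complex Anal. Oper. Theory} 3 (2009), no. 3, 697--727. Numbering as in {\tt arXiv:0806.1168}.

\bibitem{jpp13}
B. Jacob, J.R. Partington and S. Pott, On Laplace--Carleson embedding theorems. {\em J. Funct. Anal.} 264 (2013), no. 3, 783--814.

\bibitem{jpp14}
B. Jacob, J.R. Partington and S. Pott, Applications of Laplace--Carleson embeddings to admissibility and controllability. {\em SIAM J. Control Optim.} 52 (2014), no. 2, 1299--1313. {\tt arXiv:1203.2666}

\bibitem{jones}
P.W. Jones, $L^\infty$ estimates for the $\overline\partial$ problem in a half-plane. {\em Acta Math.} 150 (1983), 137--152.

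\bibitem{kucik}
A.S. Kucik, Laplace--Carleson embeddings and weighted infinite-time admissibility. {\tt arXiv:1606.05479}

\bibitem{ms}
D.E. Marshall and C. Sundberg, Interpolating sequences for the multipliers of the Dirichlet space. Preprint, 1994.

\bibitem{mcphail}
J.D. McPhail, A weighted interpolation problem for analytic functions. {\em Studia Math.} 96 (1990), no. 2, 105--116.

\bibitem{pisier}
G. Pisier, Grothendieck's theorem, past and present. {\em Bull. Amer. Math. Soc.} 49 (2012), no. 2, 237--323.

\bibitem{richter}
S. Richter, A representation theorem for cyclic analytic two-isometries. {\em Trans. Amer. Math. Soc.} 328 (1991), no. 1, 325--349.

\bibitem{rs}
S. Richter and C. Sundberg, A formula for the local Dirichlet integral. {\em Michigan Math. J.} 38 (1991), no. 3, 355--379.

\bibitem{robinson}
E.A. Robinson, {\em Random wavelets and cybernetic systems}. Griffin, London, 1962.

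\bibitem{seip}
K. Seip, Beurling type density theorems in the unit disk. {\em Invent. Math.} 113 (1993), no. 1, 21--39.

\bibitem{ss}
H.S. Shapiro and A.L. Shields, On some interpolation problems for analytic functions. {\em Amer. J. Math.} 83 (1961), 513--532.

\bibitem{shimorin}
S. Shimorin, Complete Nevanlinna--Pick property of Dirichlet-type spaces. {\em J. Funct. Anal.} 191 (2002), no. 2, 276--296.

\bibitem{steg}
D.A. Stegenga, Multipliers of the Dirichlet space. {\em Illinois J. Math.} 24 (1980), no. 1, 113--139.

\bibitem{TW}
M. Tucsnak and G. Weiss, {\em Observation and control for operator semigroups}. Birkh\"auser, Basel, 2009.

\bibitem{wynn}
A. Wynn, Counterexamples to the discrete and continuous weighted Weiss conjectures. {\em SIAM J. Control Optim.} 48 (2009), no. 4, 2620--2635.

\end{thebibliography}
\end{document}
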